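# Beyond the Public Span: Instance-wise Limits of Public-data Assisted Private Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much a differentially private learner can gain by leaving the span of its public data. Ullah, Menart, Bassily, Guzmán and Arora obtained dimension-independent rates for norm-constrained generalized linear models (GLMs) by staying inside this span, and showed that their rates are optimal in the worst case. We prove lower bounds for each individual dataset and distribution, assuming only that the learner does not know the coordinate system.

Our basic result is a representer theorem. Consider $n$ private and $m$ public samples in dimension $d\gtrsim n+m$. Every $(\epsilon,\delta)$-private learner over the unit ball is dominated by a linear combination of the samples in which a private point has coefficient $O(\epsilon/(\rho\sqrt d))$, where $\rho$ is its distance from the span of the other points. For convex GLMs, private data therefore enlarges the public span by at most the *zonoid* of the features, scaled by $O(n\epsilon/(\rho\sqrt d))$. One algorithm attains this benchmark on all distributions, up to a factor $O(\sqrt{\log(1/\delta)}/\rho)$ in the scale and an estimation error.

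We extend the method to arbitrary $\kappa$-Lipschitz predictors. With unlabeled public data, their minimax rate is $\tilde\Theta\big(\frac1{\sqrt{n\epsilon}}+\min\{\frac1{\sqrt{m+1}},\frac{\sqrt d}{\kappa n\epsilon}\}\big)$. Finally, in infinite dimension we find the exact limiting risk of GLMs and norm-bounded neural networks on every distribution, under both pure and approximate privacy.

## 1 Introduction

Private learning under a norm constraint incurs an error that grows with the dimension, even for linear predictors [BST14]. A small amount of public data removes this dependence. For convex Lipschitz GLMs, Ullah et al. [UMB+24] project the private features onto the span of about $n\epsilon$ unlabeled public points and learn in that subspace. This gives excess risk $\tilde O(1/\sqrt{n\epsilon})$ for $\epsilon\le1$. They also construct distributions on which neither the rate nor the public sample size can be improved.

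These constructions do not say whether projection is the right thing to do on a given problem. It discards every direction that the public points miss, however well the private data reveals it. A better algorithm might recover such directions on favorable distributions, or by returning a nonlinear predictor. Indeed, if the norm constraint is dropped altogether, the same rate needs no public data [JT14, ABG+22].

We quantify how much can be recovered. The answer depends on a simple feature of the dataset: the distance of each private point from the span of the others.

### 1.1 Our Contributions

**A representer theorem and an instance-wise characterization.** Theorem 1 bounds the coefficient that a private learner can place on each private point of any fixed dataset. Theorem 2 turns this into a risk lower bound for every distribution and every convex Lipschitz loss, with leading constant one.

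Theorem 3 gives the converse: it suffices to add *one* privately computed vector to the public span. On some distributions this is polynomially better than both the projection method and every algorithm without public data (Example 4).

**Nonlinear predictors.** Theorem 5 shows that in high dimension a private Lipschitz predictor cannot separate two points with the same norm and the same projection onto the public span. No architecture or parametrization is assumed.

From it we obtain the minimax rate under a Lipschitz budget $\kappa$ (Theorem 6). This rate interpolates between the constrained and unconstrained settings. Increasing $\kappa$ divides the dimension-dependent term by $\kappa$ but leaves the public-data term unchanged.

**Exact limits in infinite dimension.** Theorem 7 gives the optimal risk as $n\to\infty$, for possibly non-convex losses and for neural networks. Under pure privacy, the public span is exactly what can be used. Approximate privacy adds exactly the subspaces that finitely many samples span with positive probability.

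### 1.2 Related Work

The closest work is [UMB+24]. Lowy et al. [LLHR24] independently proved worst-case lower bounds with labeled public data, and Setlur et al. [STU25] treat Gaussian problems under distribution shift. Gaucher et al. [GLS+26] prove dimension-dependent bounds for mean estimation with a randomly oriented covariance. These bounds concern particular parametric families and vector-valued outputs. Ours apply to an arbitrary high-dimensional dataset and to function-valued outputs. Like fingerprinting arguments [BUV14, DSS+15], we compare the algorithm with a run that omits one record. Rotation invariance takes the place of the fingerprinting lemma.

Dimension-independent rates for unconstrained GLMs appear in [JT14, SSTT21, ABG+22]. Ghazi et al. [GKMN21] show that adversarial robustness restores a dependence on dimension, for improper learners under pure privacy and for proper learners under approximate privacy. Theorem 5 applies to improper learners under approximate privacy.

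Without privacy, representer theorems [SHS01] and their connection to rotation invariance [WV05] are classical. Restricting to the span of a subsample is the Nyström method [WS01].

We borrow four further ideas. Interpolation along a rotation comes from the Maurey–Pisier proof of Gaussian concentration [Pis86]. Lemma 8 is a simultaneous version of a standard comparison of expectations [FS17]. Computing per-record weights from a privately released dual variable follows [HHRW16]. Recovering exact subspaces by stability is due to [SS21].

## 2 Preliminaries

Let $\mathbb B$ be the Euclidean unit ball. We write $P_U$ for the orthogonal projection onto $U$, and $P_U^\perp=I-P_U$.

**Public-data assisted privacy.** A dataset $S$ has $m\ge0$ public and $n\ge1$ private records in $\mathbb B\times\mathcal Y$. The private features are $x_1,\dots,x_n$, and $K$ is the span of the public features. An algorithm is $(\epsilon,\delta)$-PA-DP if
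$$\Pr[\mathcal A(S)\in E]\le e^\epsilon\Pr[\mathcal A(S')\in E]+\delta$$
for all events $E$ and all $S,S'$ that differ in one private record. Unless stated otherwise, our lower bounds allow public labels and our algorithms ignore them.

**Risk.** The loss $\phi_y:\mathbb R\to\mathbb R$ is $1$-Lipschitz, with $\sup_y|\phi_y(0)|<\infty$. The risk is $L(f;\mathcal D)=\mathbb E\,\phi_y(f(x))$, and we omit $\mathcal D$ when it is clear. A vector $w$ stands for the predictor $\langle w,\cdot\rangle$.

**Instances and rotations.** An algorithm can hard-code the answer for one distribution, so an instance-wise bound must hide something. We hide only the coordinate system. For orthogonal $R$, let $RS$ and $R\mathcal D$ be obtained by applying $R$ to the features and keeping the labels. Define
$$\bar L(\mathcal A;\mathcal D)=\mathbb E\,L(\mathcal A(RS);R\mathcal D),\qquad S\sim\mathcal D^{m+n},\quad R\text{ uniform on }O(d).$$
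A lower bound on $\bar L$ holds on some rotated copy of $\mathcal D$, even for an algorithm designed for $\mathcal D$.

**Leave-one-out geometry.** Let $V$ be the span of all features, public and private. Let $V_i$ be their span after private record $i$ is removed, and put
$$\rho_i=\operatorname{dist}(x_i,V_i),\qquad I=\{i:\rho_i>0\}.$$
Let $K_S$ be the span of $K$ and $\{x_i:i\notin I\}$. For linearly independent features, $K_S=K$.

**Parameters.** Throughout,
$$d'=d-n-m-1,\qquad \tau=e^\epsilon-1+\sqrt{2n\delta},\qquad \ell=12\sqrt{2\ln(2.5/\delta)}.$$
Statements about rates assume that $n$ is even and
$$\epsilon\le1\le n\epsilon,\qquad 0<\delta\le\frac{\epsilon^2}{8n^2},\qquad d\ge5(n+m).\tag{$\star$}$$
These conditions give $d'\ge d/2$ and $\tau\le2.25\epsilon$.

## 3 Instance-wise Limits for Convex Generalized Linear Models

In this section the loss is convex and the algorithm outputs a vector in $\mathbb B$.

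### 3.1 A Private Representer Theorem

For a fixed dataset $S$, let $\bar w_S=\mathbb E_{R,\mathcal A}[R^\top\mathcal A(RS)]$. Jensen's inequality gives $\bar L(\mathcal A;\mathcal D)\ge\mathbb E_S L(\bar w_S;\mathcal D)$. It therefore suffices to understand which vectors $\bar w_S$ can occur.

**Theorem 1.** *Let $d\ge n+m+3$ and let $\mathcal A$ be $(\epsilon,\delta)$-PA-DP with outputs in $\mathbb B$. For every dataset $S$, there is $w\in\mathbb B$ with $\|w-\bar w_S\|\le2n\delta$ and*
$$w=p+\sum_{i\in I}a_ix_i,\qquad p\in K_S,\qquad |a_i|\le\frac{e^{\epsilon/2}\tau\sqrt{1-\|w\|^2}}{\rho_i\sqrt{d'}}.$$

The factor $\sqrt{1-\|w\|^2}$ is the part of the norm budget left for noise. A learner can use a private point only if it has enough noise to hide it.

### 3.2 Lower Bound for Every Distribution

The zonoid of $\mathcal D$ is
$$Z=\{\mathbb E[a(x)x]\;:\;a:\mathbb B\to[-1,1]\text{ measurable}\}.$$
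It is a symmetric compact convex subset of $\mathbb B$, with support function $v\mapsto\mathbb E|\langle v,x\rangle|$. Our benchmark is
$$\mathcal C_\beta=\Big\{w\in\mathbb B:\ w\in K+\beta\sqrt{1-\|w\|^2}\,Z\Big\},\qquad \mathrm{OPT}(\beta)=\mathbb E\min_{w\in\mathcal C_\beta}L(w;\mathcal D),$$
where the expectation is over the public sample. In particular, $\mathrm{OPT}(0)$ is the best risk available to the projection method of [UMB+24].

**Theorem 2.** *Assume $(\star)$, let $\rho>0$, and set $\beta_+=6n\epsilon/(\rho\sqrt d)$. For every $\mathcal D$, every convex loss and every $(\epsilon,\delta)$-PA-DP algorithm with outputs in $\mathbb B$,*
$$\bar L(\mathcal A;\mathcal D)\ \ge\ \mathrm{OPT}(\beta_+)-\frac{4\beta_+}{\sqrt n}-2n\delta-\Pr[\min_i\rho_i<\rho].$$

The last term is negligible for noisy features. If $x$ includes an independent uniformly random perturbation of length $s$, concentration on the sphere bounds this term by $ne^{-\Omega(d)}$ at $\rho=s/2$.

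Every point of $\mathcal C_\beta$ is within $\beta$ of $K\cap\mathbb B$, so $\mathrm{OPT}(\beta)\ge\mathrm{OPT}(0)-\beta$. Thus when $d\gg(n\epsilon/\rho)^2$, restricting to the public span loses essentially nothing on any such distribution.

### 3.3 Attaining the Benchmark

The following algorithm computes one additional direction and then applies the projection method. Put
$$\beta_-=\frac{n\epsilon}{\ell\sqrt d},\qquad\eta=\Big(\frac{\ell}{n\epsilon}\Big)^{1/3},\qquad\lambda=(1+\beta_-)\eta,\qquad H(t)=\max_{|a|\le1}\Big(at-\frac{\eta a^2}2\Big).$$

**Algorithm 1: The public span with one private direction**

1. Split the private data into halves $S_1,S_2$. Let $\hat L$ be the empirical risk on $S_1$, and let $G(v)=\frac{2\beta_-}{n}\sum_{(x,y)\in S_1}H(\langle v,x\rangle)$.
2. Find the saddle point $(w_0,\theta_0,v_0)$ of
$$F(w,\theta,v)=\hat L(w)+\langle v,w\rangle-\theta G(v)+\frac\lambda2\big(\|w\|^2+\theta^2-\|v\|^2\big),$$
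minimizing over $\{\|w\|^2+\theta^2\le1,\ \theta\ge0\}$ and maximizing over $v\in\mathbb B\cap K^\perp$.
3. Release $\tilde v=v_0+\mathcal N(0,\eta^4I)$, and then $\tilde z=\nabla G(\tilde v)+\mathcal N(0,I/d)$.
4. Run private convex optimization (Fact 2 in Appendix A) on $S_2$ over the unit ball of $K+\mathbb R\tilde z$. Output the result $\hat w$.

**Theorem 3.** *Assume $(\star)$. Algorithm 1 is $(\epsilon,\delta)$-PA-DP. For every $\mathcal D$ and every convex loss,*
$$\mathbb E\,L(\hat w;\mathcal D)\le\mathrm{OPT}(\beta_-)+O\left((1+\beta_-)\Big(\frac\ell{n\epsilon}\Big)^{1/3}+\frac{\ell\sqrt{m+1}}{n\epsilon}\right).$$

The scales in Theorems 2 and 3 differ by the factor $6\ell/\rho$. We do not close this gap, and we do not claim that the additive terms are optimal. For noisy features with constant $\rho$ and $m\le n\epsilon$, these terms are $\tilde O((n\epsilon)^{-1/3})$ throughout the range $d\ge(n\epsilon)^2$. In this range, worst-case guarantees without public data are trivial.

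**Proof Idea.** The maximum over $v$ in Step 2 is a smoothed distance from $w$ to $K+\theta\beta_-Z$. The optimal $v$ tells each record what weight it should receive. The noise in $\tilde v$ may have very large norm, but it barely changes any single inner product, and it never enters the predictor. Only the noise in $\tilde z$ uses the norm budget.

**Example 4.** Let $\epsilon=1$, $\delta=1/(8n^2)$, $m=\lceil n^{1/10}\rceil$ and $d=\lfloor n^2/(\ell^2m)\rfloor$. There is a realizable problem with absolute loss on which:

- every algorithm with outputs in $K\cap\mathbb B$ has risk $\Omega(n^{-1/20})$;
- every private algorithm with outputs in $\mathbb B$ and no public data has $\bar L=\Omega(n^{-1/15})$;
- Algorithm 1 has risk $\tilde O(n^{-17/60})$.

Proofs for this section are in Appendix B.

## 4 Limits for Nonlinear Predictors

### 4.1 Lipschitz Predictors and the Public Span

Averaging weight vectors is no longer possible when the output is an arbitrary function. The next theorem gives a substitute.

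**Theorem 5.** *Let $d\ge n+m+3$ and let $\mathcal A$ be an $(\epsilon,\delta)$-PA-DP algorithm whose outputs are $\kappa$-Lipschitz functions on $\mathbb R^d$. Fix a dataset $S$ and distinct $x,x'\in\mathbb B$ with $\|x\|=\|x'\|$ and $x-x'\perp K_S$. Put*
$$u=\frac{x-x'}{\|x-x'\|},\qquad\Lambda=\sum_{i\in I}\frac{|\langle u,x_i\rangle|}{\rho_i}.$$
*For uniform $R$, $f=\mathcal A(RS)$ and every $M>0$,*
$$\mathbb E\min\{|f(Rx)-f(Rx')|,M\}\le\frac{\pi\kappa}{\sqrt{d'}}(2+\tau\Lambda)+Mn\delta.$$

A function defined only on $\mathbb B$ extends to $\mathbb R^d$ with the same Lipschitz constant.

The theorem also applies to a classifier $h$, through the $1$-Lipschitz function $\min\{r,\operatorname{dist}(\cdot,h^{-1}(-1))\}$. Under $(\star)$, a private classifier can therefore separate $Rx$ from $Rx'$ robustly at radius $r$, with probability at least $1/2$, only if $r=O((1+\epsilon\Lambda)/\sqrt d)$.

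**Proof Idea.** We rotate $u$ towards a direction orthogonal to all the data, along which $f$ is nearly constant. The generator of this rotation is a sum of generators, each of which moves at most one private record. If that record is omitted, the corresponding derivative has mean zero and size $O(\kappa/\sqrt d)$. Restoring the record changes the mean by only about $\epsilon$ times this size.

### 4.2 The Minimax Rate under a Lipschitz Budget

Let $\mathfrak M_\kappa$ be the minimax value of $\mathbb E L(f)-\min_{w\in\mathbb B}L(w)$ for $(\epsilon,\delta)$-PA-DP algorithms that output $\kappa$-Lipschitz functions. The worst case is over distributions and convex losses, and the loss is known to the algorithm.

**Theorem 6.** *Assume $(\star)$ and $\kappa\ge1$. With unlabeled public data,*
$$\mathfrak M_\kappa=\tilde\Theta\left(\frac1{\sqrt{n\epsilon}}+\min\Big\{\frac1{\sqrt{m+1}},\frac{\sqrt d}{\kappa n\epsilon}\Big\}\right).$$
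*With labeled public data,*
$$\mathfrak M_\kappa=\tilde\Theta\left(\min\Big\{\frac1{\sqrt{m+1}},\ \frac1{\sqrt{n\epsilon}}+\frac{\sqrt d}{\kappa n\epsilon}\Big\}\right).$$
*The lower bounds lose only constants and hold for realizable problems with absolute loss. The upper bounds lose a factor $O(\ell)$ and use linear predictors.*

Without public data, the dimension-independent rate therefore requires a Lipschitz constant of order $\sqrt{d/(n\epsilon)}$, whatever form the predictor takes.

The theorem also covers two settings for which [UMB+24] gives only upper bounds. There, $\tilde O((n\epsilon)^{2/3})$ public points yield error $\tilde O((n\epsilon)^{-1/3})$ for norm-bounded networks, and $\tilde O((n\epsilon)^{-2/3})$ for realizable smooth GLMs. In high dimension, this many public points are necessary for both rates, up to logarithms. For the first, ReLU networks of fixed depth and norm bounds are $O(1)$-Lipschitz and contain a ball of linear predictors. For the second, Jensen's inequality turns our bound into $\Omega(1/(m+1))$ for squared loss.

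### 4.3 Exact Limits in Infinite Dimension

Now let the features lie in the unit ball of $\ell_2$, and allow non-convex losses. Consider
$$\mathcal H=\{x\mapsto g(Wx):\ g\in\mathcal G,\ W:\ell_2\to\mathbb R^q\text{ linear},\ \|W\|_F\le1\},$$
where $\mathcal G$ is a family of $\kappa$-Lipschitz functions vanishing at zero. This covers linear predictors and the Frobenius-bounded networks of [UMB+24]. For a closed subspace $U$, define
$$L^*(U)=\inf_{h\in\mathcal H}L(h\circ P_U;\mathcal D),\qquad \mathfrak R_n(\mathcal D)=\inf_{\mathcal A}\sup_{R\text{ orthogonal}}\mathbb E\,L(\mathcal A(RS);R\mathcal D).$$
The infimum is over $(\epsilon,\delta)$-PA-DP algorithms that output a pair $(g,W)$.

Call a subspace an *atom* of $\mathcal D$ if, for some $j\ge0$, it equals the span of $j$ independent features with positive probability. There are countably many atoms. Let $U_{\mathcal D}$ be their closed span.

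**Theorem 7.** *Fix $\mathcal D$, $m$ and $\epsilon>0$.*

1. *If $\delta=0$, then $\lim_{n\to\infty}\mathfrak R_n(\mathcal D)=\mathbb E\,L^*(K)$.*
2. *If $n\delta\to0$ and $\ln(1/\delta)=o(n)$, then $\lim_{n\to\infty}\mathfrak R_n(\mathcal D)=\mathbb E\,L^*(K+U_{\mathcal D})$.*

*The lower bounds hold for each finite $n$, with an additive loss of $2\kappa n\delta$.*

If every finite-dimensional subspace has probability zero, then $U_{\mathcal D}=\{0\}$. In that case no amount of private data lets the first layer learn a useful direction outside the public span. At the other extreme, for a discrete distribution $U_{\mathcal D}$ contains the whole support.

Proofs for this section are in Appendix C.

## A Additional Preliminaries

### A.1 Known Results

**Fact 1 (Gaussian mechanism [DR14]).** Let $\epsilon\le1$. Adding $\mathcal N(0,(s\ell/(n\epsilon))^2I)$ to a statistic of Euclidean sensitivity at most $6s/n$ is $(\epsilon/2,\delta/2)$-DP.

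**Fact 2 ([BFTT19]).** Let $\epsilon\le1$ and $\delta\le1/N^2$. For convex $1$-Lipschitz losses on a $k$-dimensional unit ball, an $(\epsilon,\delta)$-DP algorithm with $N$ samples achieves expected excess risk $O(1/\sqrt N+\sqrt{k\ln(1/\delta)}/(N\epsilon))$.

**Fact 3 (symmetrization and contraction [LT91]).** Suppose each $\psi_y$ is $1$-Lipschitz and $\psi_y(0)=0$. For $N$ independent samples, the supremum over $w\in\mathbb B$ of the absolute difference between the empirical and population means of $\psi_y(\langle w,x\rangle)$ has expectation at most $4/\sqrt N$.

**Fact 4 (stable histogram [BNS16]).** Add independent Laplace noise of scale $2/\epsilon$ to every nonzero count of a histogram. Releasing the items whose noisy count exceeds $1+2\ln(2/\delta)/\epsilon$, together with those counts, is $(\epsilon,\delta)$-DP.

**Fact 5 (exponential mechanism [MT07], with Hoeffding's inequality).** Given $M$ candidates with losses in $[-\kappa,\kappa]$ and $N$ samples, an $\epsilon$-DP algorithm achieves expected excess risk $O\big(\kappa\sqrt{\ln(2M)/N}+\kappa\ln(2M)/(N\epsilon)\big)$.

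### A.2 Privacy and Symmetry

Fix $S$ and an $(\epsilon,\delta)$-PA-DP algorithm $\mathcal A$. Let $S^{(i)}$ be $S$ with $x_i$ replaced by $0$. For uniform $R$, let $\mathsf P$ be the law of $(R,\mathcal A(RS))$, and let $\mathsf Q_i$ be the law of $(R,\mathcal A(RS^{(i)}))$. Set $\mathsf Q_0=\mathsf P$ and $V_0=V$.

For $i\in I$, put $r_i=P_{V_i}^\perp x_i/\rho_i$. This is a unit vector in $V$. It is orthogonal to $K_S$ and to every other feature, and $\langle r_i,x_i\rangle=\rho_i$.

**Lemma 8.** *There is a $[0,1]$-valued function $\chi$ with $\mathbb E_{\mathsf P}\chi\ge1-n\delta$ such that, for every $i\ge1$ and every bounded $Y$ with $\mathbb E_{\mathsf Q_i}Y=0$,*
$$|\mathbb E_{\mathsf P}[\chi Y]|\le\tau\|Y\|_{L^2(\mathsf Q_i)}.$$

*Proof.* Let $p,q_1,\dots,q_n$ be densities with respect to a common measure. Applying privacy for each fixed $R$ gives
$$\int(p-e^\epsilon q_i)_+\le\delta,\qquad\int(e^{-\epsilon}q_i-p)_+\le\delta.$$
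Let $p^*=\min\{p,e^\epsilon q_1,\dots,e^\epsilon q_n\}$ and $\chi=p^*/p$. Then $\int(p-p^*)\le n\delta$.

The ratio $h=p^*/q_i$ lies in $[0,e^\epsilon]$, so $|h-1|\le e^\epsilon-1+(e^{-\epsilon}-h)_+$. Moreover,
$$\mathbb E_{\mathsf Q_i}(e^{-\epsilon}-h)_+^2\le\int(e^{-\epsilon}q_i-p^*)_+\le\delta+n\delta\le2n\delta.$$
Hence $\|h-1\|_{L^2(\mathsf Q_i)}\le\tau$. Apply Cauchy–Schwarz to $\mathbb E_{\mathsf P}[\chi Y]=\mathbb E_{\mathsf Q_i}[(h-1)Y]$. ∎

**Lemma 9.** *Let $i\ge0$, and write $o$ for the output. The law $\mathsf Q_i$ is invariant under $(R,o)\mapsto(RT,o)$ for every orthogonal $T$ that fixes $V_i$ pointwise.*

*Further, let $U\supseteq V_i$, and let $g(R,o)$ be a bounded vector that is unchanged by these maps whenever $T$ fixes $U$ pointwise. For every unit vector $v\perp U$,*
$$\mathbb E_{\mathsf Q_i}\langle g,Rv\rangle=0,\qquad\mathbb E_{\mathsf Q_i}\langle g,Rv\rangle^2=\frac{\mathbb E_{\mathsf Q_i}\|P_U^\perp R^\top g\|^2}{d-\dim U}.$$

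*Proof.* The matrix $RT$ is uniform, and it gives the algorithm the same input as $R$. This proves invariance. Now average over a uniform $T$ fixing $U$. The vector $Tv$ is uniform on the unit sphere of $U^\perp$, which gives both identities. ∎

## B Missing Proofs from Section 3

### B.1 Proof of Theorem 1

Write $\hat w$ for the output. Lemma 9 with $i=0$ and $U=V$ shows that $\bar w_S\in V$. Define
$$\tilde w=\mathbb E_{\mathsf P}[\chi P_VR^\top\hat w],\qquad\theta^2=\mathbb E_{\mathsf P}\|P_V^\perp R^\top\hat w\|^2.$$
Then $\|\tilde w-\bar w_S\|\le n\delta$, and Jensen's inequality gives $\|\tilde w\|^2\le1-\theta^2$.

Fix $i\in I$ and apply Lemma 9 with $U=V_i$. Under $\mathsf Q_i$, the variable $\langle\hat w,Rr_i\rangle$ has mean zero. Its second moment is unchanged if $r_i$ is replaced by any unit vector in $V^\perp$. Averaging over an orthonormal basis of $V^\perp$, and then applying privacy to a $[0,1]$-valued function, gives
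$$\mathbb E_{\mathsf Q_i}\langle\hat w,Rr_i\rangle^2=\frac{\mathbb E_{\mathsf Q_i}\|P_V^\perp R^\top\hat w\|^2}{d-\dim V}\le\frac{e^\epsilon(\theta^2+\delta)}{d'}.$$
By Lemma 8, $|\langle\tilde w,r_i\rangle|\le e^{\epsilon/2}\tau\sqrt{(\theta^2+\delta)/d'}$.

Set $w=\tilde w/\sqrt{1+\delta}$. Then $\|w-\bar w_S\|\le2n\delta$ and $1-\|w\|^2\ge(\theta^2+\delta)/(1+\delta)$. Consequently,
$$|\langle w,r_i\rangle|\le e^{\epsilon/2}\tau\sqrt{(1-\|w\|^2)/d'}.$$
Since $w\in V$, we can write $w=p+\sum_{i\in I}a_ix_i$ with $p\in K_S$. The identity $\langle w,r_i\rangle=a_i\rho_i$ completes the proof. ∎

### B.2 Proof of Theorem 2

Let $\hat Z=\{\frac1n\sum_ia_ix_i:|a_i|\le1\}$. Its support function is $\frac1n\sum_i|\langle v,x_i\rangle|$. By Fact 3, the Hausdorff distance $h$ between $\hat Z$ and $Z$ satisfies $\mathbb Eh\le4/\sqrt n$.

Suppose that every $\rho_i\ge\rho$, so that $K_S=K$. Take $w$ from Theorem 1 and put $\theta=\sqrt{1-\|w\|^2}$. Since $e^{1/2}\cdot2.25\cdot\sqrt2<6$, we have $w\in K+\theta\beta_+\hat Z$. Choose $w'\in K+\theta\beta_+Z$ within $\beta_+h$ of $w$.

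Project $(w',\theta)$ onto the unit ball of $\mathbb R^{d+1}$. This projection is a rescaling, so its first component belongs to $\mathcal C_{\beta_+}$. It is also nonexpansive and fixes $(w,\theta)$, so that component is within $\beta_+h$ of $w$. As $L$ is $1$-Lipschitz,
$$L(\bar w_S)\ge\min_{\mathcal C_{\beta_+}}L-\beta_+h-2n\delta.$$

If some $\rho_i<\rho$, use $L(\bar w_S)\ge L(0)-1\ge\min_{\mathcal C_{\beta_+}}L-1$. Take expectations and apply $\bar L(\mathcal A;\mathcal D)\ge\mathbb E L(\bar w_S)$. ∎

### B.3 Proof of Theorem 3

Write $\beta=\beta_-$. The function $H$ is convex and nonnegative, with $|t|-\eta/2\le H(t)\le|t|$. Its derivative is bounded by $1$ and is $(1/\eta)$-Lipschitz. The function $F$ is $\lambda$-strongly convex in $\omega=(w,\theta)$ and $\lambda$-strongly concave in $v$, so its saddle point exists and is unique.

**Privacy.** Let $F,F'$ come from neighboring choices of $S_1$. Let their saddle points $(\omega,v)$ and $(\omega',v')$ be at distance $D$. Strong convexity and concavity give
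$$F(\omega',v)-F(\omega,v')\ge\tfrac\lambda2D^2,\qquad F'(\omega,v')-F'(\omega',v)\ge\tfrac\lambda2D^2.$$
The difference $F-F'$ has Lipschitz constants $4/n$, $2\beta/n$ and $4\beta/n$ in $w$, $\theta$ and $v$ respectively. It is therefore jointly $6(1+\beta)/n$-Lipschitz. Adding the two inequalities yields $D\le6/(\eta n)$.

For fixed $\tilde v$, the sensitivity of $\nabla G(\tilde v)$ is at most $4\beta/n$. Since $\ell/(\eta n\epsilon)=\eta^2$ and $\beta\ell/(n\epsilon)=1/\sqrt d$, Fact 1 shows that each release in Step 3 is $(\epsilon/2,\delta/2)$-DP. Step 4 is private in $S_2$ and uses $S_1$ only through $\tilde z$.

**The saddle point is nearly feasible.** We may assume $\eta\le1$, since otherwise the risk bound is trivial. Let
$$z_0=\nabla G(v_0),\qquad\Delta=\|P_K^\perp(w_0-\theta_0z_0)\|.$$
Optimality of $v_0$ gives $\langle w_0-\theta_0z_0-\lambda v_0,\,v-v_0\rangle\le0$ for all $v\in\mathbb B\cap K^\perp$. Choose such a $v$ with $\langle w_0-\theta_0z_0,v\rangle=\Delta$. Convexity and $G(0)=0$ imply $G(v_0)\le\langle z_0,v_0\rangle$. Also $\langle v_0,v\rangle\le(1+\|v_0\|^2)/2$. Hence
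$$\Delta\le\langle w_0,v_0\rangle-\theta_0G(v_0)+\tfrac\lambda2(1-\|v_0\|^2).$$

Let $w^\circ$ minimize $L$ on $\mathcal C_\beta$, and put $\theta^\circ=\sqrt{1-\|w^\circ\|^2}$. Then
$$\hat L(w_0)+\Delta\le F(w_0,\theta_0,v_0)+\tfrac\lambda2\le F(w^\circ,\theta^\circ,v_0)+\tfrac\lambda2\le\hat L(w^\circ)+\langle v_0,w^\circ\rangle-\theta^\circ G(v_0)+\lambda.$$
Let $h$ be the uniform deviation in Fact 3 for $\psi=|\cdot|$ on $S_1$. Because $v_0\perp K$,
$$\langle v_0,w^\circ\rangle\le\theta^\circ\beta\,\mathbb E_x|\langle v_0,x\rangle|\le\theta^\circ G(v_0)+\beta(h+\eta/2).$$
Apply Fact 3 also to $\phi_y-\phi_y(0)$, and note that $1/\sqrt n\le\eta$. We obtain
$$\mathbb E[L(w_0)+\Delta]\le\mathrm{OPT}(\beta)+O((1+\beta)\eta).\tag{1}$$

**A good predictor in the enlarged span.** Let $\zeta$ be the noise added to $\nabla G(\tilde v)$. Define
$$w_1=P_Kw_0+\theta_0P_K^\perp\tilde z\in K+\mathbb R\tilde z,\qquad w_2=w_0+\theta_0P_K^\perp\zeta.$$
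Condition on the data. Each feature satisfies $\mathbb E|\langle\tilde v-v_0,x\rangle|\le\eta^2$. Thus $\mathbb E\|\nabla G(\tilde v)-z_0\|\le\beta\eta$, and $\mathbb E\|w_1-w_2\|\le\Delta+\beta\eta$.

Similarly, $\mathbb EL(w_2)\le L(w_0)+1/\sqrt d$. Since $\|w_0\|^2+\theta_0^2\le1$,
$$\mathbb E(\|w_2\|-1)_+\le\tfrac12\mathbb E(\|w_2\|^2-1)_+\le\mathbb E|\langle w_0,P_K^\perp\zeta\rangle|+\tfrac12\mathbb E\big|\|\zeta\|^2-1\big|\le\frac2{\sqrt d}.$$
Let $\Pi$ be the projection onto $\mathbb B$. The vector $\Pi w_1$ is feasible in Step 4. Since $\Pi$ is nonexpansive,
$$\mathbb EL(\Pi w_1)\le L(w_0)+\Delta+\beta\eta+3/\sqrt d.$$
Finally, $1/\sqrt d=\beta\eta^3\le\beta\eta$. Combine this with (1) and Fact 2 in dimension at most $m+1$. ∎

### B.4 Details of Example 4

Let $p=m^{-2/3}$. Take $J=0$ with probability $p$, and otherwise take $J$ uniform in $\{1,\dots,m\}$. Independently, let $\sigma$ be a uniform sign and let $\xi$ be a uniform unit vector orthogonal to the orthonormal vectors $e_0,\dots,e_m$. Set
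$$x=\frac{\sigma e_J+\xi}{\sqrt2},\qquad y=\langle w^*,x\rangle,\qquad w^*=\frac{e_0}4+\frac1{4\sqrt m}\sum_{j=1}^me_j.$$
By symmetry in $\sigma$, the loss of $w$ conditional on $J=j$ is at least $|\langle w-w^*,e_j\rangle|/\sqrt2$.

Each $j\ge1$ is absent from the public sample with probability at least $1/4$, and then $K\perp e_j$. Hence $\mathrm{OPT}(0)=\Omega(m^{-1/2})$.

Without public data, every $w\in\mathcal C_\beta$ has $|\langle w,e_0\rangle|\le\beta p$. Apply Theorem 2 with no public samples and $\rho=1/2$. Here $\beta_+p=O(\ell m^{-1/6})=o(1)$, so $\mathrm{OPT}(\beta_+)=\Omega(p)$. Since $d\gg n$, concentration on the sphere gives $\Pr[\min_i\rho_i<1/2]\le ne^{-\Omega(d)}$. The other error terms are $o(p)$.

With public data, some public point $(\sigma'e_0+\xi')/\sqrt2$ occurs, except with probability $e^{-m^{1/3}}$. In that case $w=w^*+\sigma'\xi'/4$ has squared norm $3/16$ and risk $O(d^{-1/2})$. Since $\frac{1-p}{\sqrt2m}\sum_{j\ge1}e_j\in Z$ and $\beta_-\ge\sqrt m$, this $w$ lies in $\mathcal C_{\beta_-}$. Theorem 3 gives risk $\tilde O(\sqrt m\,n^{-1/3})$. ∎

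## C Missing Proofs from Section 4

### C.1 Proof of Theorem 5

Write $x=c+su$ and $x'=c-su$, where $0<s\le1$. Equality of the norms gives $c\perp u$. Choose a unit vector $e$ orthogonal to $V,c,u$.

**Decomposing the rotation.** Put $b_i=\langle u,x_i\rangle/\rho_i$ for $i\in I$, and let $r_0=u-\sum_{i\in I}b_ir_i$. Then $r_0$ is orthogonal to $K_S$ and to every $x_i$ with $i\in I$. Hence $r_0=P_V^\perp u$ and $\|r_0\|\le1$.

For $a\perp e$, define the skew-symmetric matrix $A(a)=ea^\top-ae^\top$. It has operator norm $\|a\|$, and
$$A(u)=A(r_0)+\sum_{i\in I}b_iA(r_i).$$
For $i\in I\cup\{0\}$, the rotations $\exp(tA(r_i))$ fix $V_i$ pointwise. The rotations $T_\theta=\exp(\theta A(u))$ fix $c$, and $T_{\pi/2}u=e$.

**Differentiating.** Convolution with a narrow Gaussian preserves the Lipschitz constant and approximates $f$ uniformly. We may therefore assume that $f$ is continuously differentiable. For $\alpha>0$, let
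$$\psi(t)=\sqrt{t^2+\alpha^2},\qquad\Phi(R,f)=\psi\big(f(Rx)-f(Rx')\big).$$
Define
$$D_{i,\theta}=\frac{d}{dt}\Big|_{t=0}\Phi\big(R\exp(tA(r_i))T_\theta,f\big),\qquad Y_i=\int_0^{\pi/2}D_{i,\theta}\,d\theta.$$
The derivative is linear in the generator, so
$$\Phi(R,f)=\Phi(RT_{\pi/2},f)-Y_0-\sum_{i\in I}b_iY_i.\tag{2}$$

**Bounding each term.** By the invariance in Lemma 9, $\mathbb E_{\mathsf Q_i}\Phi(R\exp(tA(r_i))T_\theta,f)$ does not depend on $t$. The derivatives are bounded, so $\mathbb E_{\mathsf Q_i}Y_i=0$.

Since $|\psi'|\le1$,
$$|D_{i,\theta}|\le\sum_{z\in\{T_\theta x,\,T_\theta x'\}}|\langle\nabla f(Rz),RA(r_i)z\rangle|.$$
The vector $A(r_i)z$ has norm at most $1$ and is orthogonal to both $V_i$ and $z$. Apply Lemma 9 with $U=V_i+\mathbb Rz$ and $g=\nabla f(Rz)$. Each summand has $L^2(\mathsf Q_i)$ norm at most $\kappa/\sqrt{d'}$. Therefore
$$\|Y_i\|_{L^2(\mathsf Q_i)}\le\pi\kappa/\sqrt{d'}.\tag{3}$$

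**The endpoint.** Choose a unit vector $e'$ orthogonal to $V,c,e$. The path $z(t)=c+s(e\cos t+e'\sin t)$, for $0\le t\le\pi$, joins $T_{\pi/2}x$ to $T_{\pi/2}x'$. Its velocity has norm $s$ and is orthogonal to $V$ and to $z(t)$. The same application of Lemma 9, with $i=0$, gives
$$\mathbb E_{\mathsf P}\Phi(RT_{\pi/2},f)\le\alpha+\pi\kappa/\sqrt{d'}.\tag{4}$$

Multiply (2) by $\chi$ and take the expectation under $\mathsf P$. Use (4) for the endpoint, (3) for $Y_0$, and Lemma 8 with (3) for the remaining terms. Letting $\alpha\to0$ yields
$$\mathbb E_{\mathsf P}\big[\chi\,|f(Rx)-f(Rx')|\big]\le\frac{\pi\kappa}{\sqrt{d'}}(2+\tau\Lambda).$$
The theorem follows from $\min\{t,M\}\le\chi t+(1-\chi)M$. ∎

### C.2 Proof of Theorem 6

**First lower bound.** This is the standard argument with hidden signs. Let $\bar m=m$ if public labels are available, and $\bar m=0$ otherwise. Put $k=\lceil4n\epsilon+2\bar m\rceil\le d$. Let $x$ be uniform on $e_1,\dots,e_k$, and label $e_j$ by $\omega_j/\sqrt k$, where $\omega\in\{\pm1\}^k$. The vector $\omega/\sqrt k$ has zero absolute loss.

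Changing one private record moves the output law by at most $\epsilon+\delta\le2\epsilon$ in total variation. Couple the features under two sign vectors that differ only at $j$. The two output laws are then within $(2n\epsilon+\bar m)/k\le1/2$, so their average loss at $e_j$ is at least $1/(2\sqrt k)$. Averaging over $\omega$ and $j$ gives
$$\mathfrak M_\kappa=\Omega\big((n\epsilon+\bar m)^{-1/2}\big).\tag{5}$$

**Second lower bound.** Now put
$$k=\big\lceil\max\{2(m+1),\ (70\kappa n\epsilon)^2/d\}\big\rceil.$$
We show that $\mathfrak M_\kappa=\Omega(1/\sqrt k)$ even with public labels. Together with (5), this proves both lower bounds. If $k>n\epsilon$, the claim already follows from (5). Assume $k\le n\epsilon$.

Let $J$ be uniform in $\{1,\dots,k\}$, let $\sigma$ be a uniform sign, and let $\xi$ be a uniform unit vector orthogonal to $e_1,\dots,e_k$, all independent. With $\gamma=1/\sqrt{2k}$, set
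$$x=(\sigma e_J+\xi)/\sqrt2,\qquad y=\sigma\gamma.$$
The unit vector $k^{-1/2}\sum_je_j$ has zero absolute loss.

Let $q_i$ be the distance of $\xi_i$ from the span of the other $t=n+m-1$ noise vectors. Then $\rho_i\ge q_i/\sqrt2>0$ almost surely. The variable $q_i^2$ has law $\mathrm{Beta}((d-k-t)/2,\,t/2)$, so
$$\mathbb E\,q_i^{-2}=\frac{d-k-2}{d-k-t-2}\le2.$$

Fix $j$, and condition on no public record having index $j$. This event has probability at least $1-m/k\ge1/2$. For fresh $\xi$, the points $x_\pm=(\pm e_j+\xi)/\sqrt2$ satisfy the hypotheses of Theorem 5 with $u=e_j$. The noise vectors are independent of the indices, so
$$\mathbb E\Lambda\le\mathbb E\sum_{i:J_i=j}q_i^{-1}\le\sqrt2\,n/k.$$
Let $\Gamma=\min\{|f(Rx_+)-f(Rx_-)|,2\gamma\}$. Using $k\le n\epsilon$, Theorem 5 gives
$$\mathbb E\Gamma\le\frac{\pi\sqrt2\,\kappa}{\sqrt d}\Big(2+\frac{2.25\sqrt2\,n\epsilon}{k}\Big)+2\gamma n\delta\le\frac{24\kappa n\epsilon}{k\sqrt d}+\frac\gamma4\le\gamma.$$
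The average of the losses at $Rx_+$ and $Rx_-$ is at least $\gamma-\Gamma/2$. Removing the conditioning and averaging over $j$ gives $\bar L\ge\gamma/4$.

**Upper bound using public data.** With public labels, empirical risk minimization and Fact 3 give $O(1/\sqrt{m+1})$.

Without labels, use the projection method of [UMB+24] with $m'=\min\{m,\lfloor n\epsilon\rfloor\}$ public features $z_1,\dots,z_{m'}$. Let $z_{m'+1}$ be a fresh feature. Let $w_j$ be the component of an optimal $w^*\in\mathbb B$ orthogonal to $z_1,\dots,z_j$. Then
$$\langle w_j,z_{j+1}\rangle^2\le\|w_j\|^2-\|w_{j+1}\|^2.$$
Summing shows that $\mathbb E\langle w_j,x\rangle^2\le1/(m'+1)$ for some $j\le m'$. The vector $w^*-w_j$ lies in the unit ball of the span and has expected excess risk at most $1/\sqrt{m'+1}$. Fact 2 gives total excess risk $O(1/\sqrt{m+1}+\ell/\sqrt{n\epsilon})$.

**Upper bound without public data.** For $\kappa<2$, apply Fact 2 in dimension $d$. For $\kappa\ge2$, use output perturbation as in [JT14]. Minimize the empirical risk plus $\mu\|w\|^2/2$ over $\mathbb B$, where
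$$\mu=\ell\Big(\frac1{\sqrt{n\epsilon}}+\frac{4\sqrt d}{\kappa n\epsilon}\Big).$$
The minimizer has sensitivity $2/(\mu n)$ by strong convexity, and expected excess risk $\mu/2+O(1/\sqrt n)$ by Fact 3.

Add Gaussian noise with coordinate standard deviation
$$s=\frac\ell{\mu n\epsilon}\le\min\Big\{\frac1{\sqrt{n\epsilon}},\frac\kappa{4\sqrt d}\Big\}.$$
This is private by Fact 1, and it changes each prediction by at most $s$ in expectation. Output zero if the resulting norm exceeds $\kappa$. That event requires noise of norm above $2s\sqrt d$, so it has probability at most $1/d$ by Chebyshev's inequality. The excess risk is therefore $O(\mu)$. Choosing the better algorithm proves both upper bounds. ∎

### C.3 Proof of Theorem 7

The class $\mathcal H$ is closed under composition with orthogonal maps and projections. In particular, $L^*(U)$ decreases as $U$ grows.

**Exact dependencies occur only in atoms.** Let $\mu$ be the feature distribution restricted to the complement of the union of the atoms. We claim that $\mu$ vanishes on every finite-dimensional subspace.

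Otherwise, choose a subspace $U$ of minimal dimension $j$ with $\mu(U)>0$. Its proper subspaces are $\mu$-null, so $j$ independent features span $U$ with positive probability. Then $U$ is an atom and $\mu(U)=0$, a contradiction.

Conditioning on the other records, we conclude that each $x_i$ almost surely lies in an atom or outside $V_i$. Hence $K_S\subseteq K+U_{\mathcal D}$ almost surely.

**Lower bounds.** Let $R=R_d$ be uniform on the first $d$ coordinates and the identity on the rest. Fix $S$ and a test feature $x$, and use a superscript $d$ for truncation to the first $d$ coordinates.

Regard the remaining coordinates of each feature as part of its label. Reassembling records one at a time, with projection onto the unit ball if needed, turns $\mathcal A$ into a $d$-dimensional PA-DP algorithm. We restrict its output $f=g(W\cdot)$ to $\mathbb R^d$.

Truncation converges to the identity on the finite-dimensional space $V+\mathbb Rx$. Thus for large $d$ the set $I$ is unchanged, the distances $\rho_i$ converge to their original values, and $p_d:=P_{K_{S^d}}x^d\to P_{K_S}x$.

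Choose a unit vector $e\in\mathbb R^d$ orthogonal to the truncated data, and let $x'=p_d+\|x^d-p_d\|e$. Theorem 5 with $M=2\kappa$ gives
$$\mathbb E|f(Rx^d)-f(Rx')|\le o(1)+2\kappa n\delta.$$
Applying Lemma 9 to the rows of $W$ gives
$$\mathbb E|f(Rx')-f(Rp_d)|\le\kappa\,\mathbb E\|WRe\|\le\kappa/\sqrt{d'}.$$
Consequently,
$$\limsup_{d\to\infty}\mathbb E|f(Rx)-f(RP_{K_S}x)|\le2\kappa n\delta.\tag{6}$$
The integrand is at most $2\kappa$, so the reverse Fatou lemma lets us average (6) over $S$ and $x$. Since $L(f\circ R\circ P_{K_S})\ge L^*(K+U_{\mathcal D})$, we obtain
$$\mathfrak R_n(\mathcal D)\ge\mathbb E\,L^*(K+U_{\mathcal D})-2\kappa n\delta.$$

If $\delta=0$, group privacy bounds the law of the rotation and the output by $e^{n\epsilon}$ times the law obtained by setting all truncated private features to zero. Lemma 9, applied to that dataset, gives
$$\mathbb E\|WR(x^d-P_{K^d}x^d)\|\le\frac{e^{n\epsilon}}{\sqrt{d-m}}\longrightarrow0.$$
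Thus (6) holds with $K$ in place of $K_S$, and $\mathfrak R_n(\mathcal D)\ge\mathbb E\,L^*(K)$.

**Upper bounds.** Fix an integer $s\ge1$. Let $U_s$ be the sum of the subspaces that, for some $j\le s$, are spanned by $j$ independent features with probability at least $1/s$.

For each $1\le j\le s$, form $b=\lfloor n/(2s^2)\rfloor$ blocks of $j$ private records. All blocks are disjoint, and together they use at most half of the data. Each block votes for its span. For each $j$, apply Fact 4 and keep the released subspaces with the $2s$ largest noisy counts. Let $\hat U$ be the sum of $K$ and all the subspaces kept. Its dimension is at most $m+2s^3$.

With probability tending to one, all noise values are $O(\log n)$, and each subspace defining $U_s$ receives at least $(1-o(1))b/s$ votes. The release threshold is $o(n)$, and fewer than $2s$ subspaces can receive more than $b/(2s)$ votes. Hence $\hat U\supseteq K+U_s$ with probability tending to one.

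The class $\{h\circ P_{\hat U}:h\in\mathcal H\}$ consists of uniformly bounded $\kappa$-Lipschitz functions of a finite-dimensional variable. It therefore has a uniform $(1/s)$-net on the unit ball whose size is bounded in terms of $m,s,\kappa$. Select from this net on the unused half of the data, applying Fact 5 to $\phi_y-\phi_y(0)$.

Each record is used once, so the algorithm is $(\epsilon,\delta)$-PA-DP. All estimates are uniform over rotations of $\mathcal D$. Thus
$$\limsup_{n\to\infty}\mathfrak R_n(\mathcal D)\le\mathbb E\,L^*(K+U_s)+1/s.$$
As $s\to\infty$, the projections onto $K+U_s$ converge strongly to the projection onto $K+U_{\mathcal D}$. Dominated convergence proves part 2. Omitting the histogram and taking $\hat U=K$ proves part 1. ∎
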